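# A Sharp Capacity Threshold for Limiting Kernels in Encoder–Decoder Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Yang and Zhou analyze encoder–decoder kernel methods and wide networks through a limiting kernel on the input Hilbert space. At high resolution, their bounds give the rate $T^{-2r/(2r+1)}\log T$ from $T$ samples under a source condition of order $r$. A better exponent requires faster eigenvalue decay. For the Gaussian kernel under a Gaussian measure, they show that such decay is inherited from the input covariance. We determine how far this inheritance extends. Consider a radial kernel or a neural tangent kernel (NTK) whose frequencies have growth order $\beta$, and inputs whose one-dimensional marginals have moment growth order $\vartheta$. For $0<q<1$, membership in the Schatten class $S_q$ is always inherited if and only if $q(2\beta+2\vartheta-1)\le1$. In particular, their result for the Gaussian kernel holds for every log-concave measure. Beyond the threshold the eigenvalues can be $n^{-1-o(1)}$, and then no estimator improves their sample exponent. For the tanh NTK and independent sub-Gaussian coordinates with variances of order $i^{-\alpha}$, the spectral exponent is $\alpha$ if $\alpha>2$ and $1$ if $\alpha<2$. At $\alpha=2$ it depends on the amplitude. For Brownian motion multiplied by $\varsigma$, it is the root $p\in(1,2)$ of $\pi\tan(\pi p/2)=-\varsigma p$.

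## 1 Introduction

In operator learning, a map between function spaces is estimated from input–output pairs. Encoder–decoder methods [1] represent the functions by finite vectors and fit a model between those vectors. Shi, Yang and Zhou [2] showed that, for kernel models and wide two-layer networks, the resulting learning problems are governed by a single limiting kernel $k$ on the input space. Their error bounds consist of encoding terms, which vanish as the resolution grows, and a term depending on the sample size. Polynomial sample complexity follows when the encoding errors decay algebraically.

Their sample exponent is the one that holds without a capacity assumption. Faster rates are available if the integral operator $L$ of $k$ satisfies $\operatorname{Tr}(L^q)<\infty$ for some $q<1$ [3, 4]. The covariance operator $C$ of the inputs is much easier to inspect than $L$, and its eigenvalue tail is the error of PCA encoding. Proposition D.1 of [2] connects the two. For the Gaussian kernel and a Gaussian input measure,
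$$\operatorname{Tr}(L^q)<\infty\quad\Longleftrightarrow\quad\operatorname{Tr}(C^q)<\infty. \tag{1.1}$$
If (1.1) held for smooth kernels in general, algebraic decay of the encoding error would always permit a better sample exponent than the one in [2].

In a fixed dimension, kernel spectra are well understood [5, 6, 7], but the estimates depend on the dimension. Results that survive in infinite dimension usually rely on an explicit expansion. The Gaussian kernel under a Gaussian measure is a tensor product of one-dimensional operators with known spectra [8, 9, 10], and this is how (1.1) is proved. For Gaussian data with power-law covariance, polynomial inner product kernels [11] and monomial activations [12] preserve the exponent up to logarithmic factors. Preservation of power laws by nonlinear feature maps has also been observed in work on scaling laws [13]. To our knowledge, (1.1) has not been decided for general log-concave inputs, nor for the tanh NTK, even with Gaussian inputs.

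We prove three results and derive their consequences for learning.

First, we establish (1.1) under a condition on one-dimensional marginals, with no independence assumption. If the frequencies of the kernel have growth order $\beta$ and the marginals have growth order $\vartheta$, then (1.1) holds whenever $q(2\beta+2\vartheta-1)\le1$. This covers the Gaussian kernel under every log-concave measure, for every $q$.

Second, the condition is necessary. Beyond it, there are inputs with $\operatorname{Tr}(C^q)<\infty$ for which $L$ belongs to no Schatten class of order below one. For the tanh NTK this already happens with Gaussian, uniform or Rademacher coordinates whose variances decay like $i^{-\alpha}$, $\alpha<2$. In these cases the sample exponent of [2] is optimal.

Third, we compute the spectral exponent of tanh, logistic and arctangent networks at the critical value $\alpha=2$. It takes every value in $(1,2)$ as the amplitude of the inputs varies. Rescaling the inputs by a constant therefore changes the exponent of the minimax rate over the source class.

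Several ingredients are borrowed. Our covering lemma combines Sudakov's inequality [14] with an argument familiar from sample compression [15]. Bounding the width of a sample by moments of marginals is standard for random polytopes [16]. The weighted Hölder argument in Lemma 6.3 is used in sparse polynomial approximation [17], and Lemma 6.6 is a typical-set argument with exponential tilting.

Section 2 introduces the kernels and input measures. Section 3 states the threshold, Section 4 treats the critical case, and Section 5 gives the minimax rates. The proofs are in Sections 6 and 7 and Appendix A.

## 2 Mathematical Preliminaries

Let $\mathcal U$ be an infinite-dimensional separable Hilbert space, and let $\rho$ be a Borel probability measure on it with $\mathbb E\|u\|^2<\infty$. Write $(\mu_i,\varphi_i)$ for the positive eigenpairs of $C=\mathbb E[u\otimes u]$, in nonincreasing order, and set $u_i=\langle u,\varphi_i\rangle$. Centering changes $C$ by an operator of rank at most one and does not affect (1.1). The letters $A$ and $c$ denote positive constants that may change from line to line.

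**Limiting kernels.** Set
$$Q(u,u')=\langle u,u'\rangle,\qquad g_\omega(u,u')=e^{-\omega^2\|u-u'\|^2/2},\qquad g[m]=\int g_\omega\,dm(\omega).$$
Let $m$ be a probability measure on $(0,\infty)$, called the frequency measure. Throughout, $k$ is either the radial kernel $g[m]$ or the limiting NTK of [2] for an activation with $\sigma'(z)=\int\cos(\omega z)\,dm(\omega)$. The latter is
$$k(u,u')=\mathbb E[\sigma(W_u)\sigma(W_{u'})]+\big(\langle u,u'\rangle+\gamma^2\big)\,\mathbb E[\sigma'(W_u)\sigma'(W_{u'})].$$
Here $\gamma>0$, and $W$ is the centered Gaussian process with covariance $Q$. Constant multiples of $k$ or $\sigma$ are immaterial. In [2] the inputs may first pass through a bounded linear map. That case is included by replacing $\rho$ with its image.

**Assumption 1** (frequency order $\beta$). Either $\beta=0$ and $m$ is a point mass, or $\beta>0$ and $m$ has a density $m'$ with $-\log m'(\omega)\asymp\omega^{1/\beta}$ as $\omega\to\infty$.

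| Kernel | $m$, up to normalization | $\beta$ |
|---|---|---|
| Gaussian kernel, sine NTK | point mass | $0$ |
| Inverse multiquadric $(1+\lVert u-u'\rVert^2)^{-s}$ | $\omega^{2s-1}e^{-\omega^2/2}\,d\omega$ | $1/2$ |
| erf NTK | $e^{-\omega^2/4}\,d\omega$ | $1/2$ |
| tanh NTK | $\omega\,d\omega/\sinh(\pi\omega/2)$ | $1$ |
| Logistic NTK | $\omega\,d\omega/\sinh(\pi\omega)$ | $1$ |
| Arctangent NTK | $e^{-\omega}\,d\omega$ | $1$ |

All the activations in the table satisfy the smoothness assumption of [2].

**Input measures.** The condition on $\rho$ involves only its one-dimensional marginals.

**Assumption 2** (moment order $\vartheta\ge1/2$). There is $K<\infty$ such that
$$\|\langle u,h\rangle\|_{L^t(\rho)}\le K\,t^{\vartheta}\,\|\langle u,h\rangle\|_{L^2(\rho)}\qquad\text{for all }h\in\mathcal U,\ t\ge2.$$

Log-concave measures have moment order $1$ and satisfy $\mathbb E\|u\|^2<\infty$, by Borell's lemma [18]. Moment order $1/2$ holds for the random series
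$$X=\sum_{i\ge1}a_i\xi_i\varphi_i,\qquad a_i^2\asymp i^{-\alpha},\quad\alpha>1. \tag{2.1}$$
Here $a_i>0$, the $\varphi_i$ are orthonormal, and the $\xi_i$ are independent copies of a centered sub-Gaussian variable $\xi$ of variance one. Rademacher variables give the bounded inputs used in the lower bound of [2, Section 4.2].

**Integral operators and traces.** All kernels below are continuous and positive semidefinite. We write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite. Multiplication by a kernel preserves this order.

Given a finite measure $\nu$ of mass $|\nu|$ with $\int k(u,u)\,d\nu<\infty$, let $\lambda_j(k,\nu)$ be the ordered eigenvalues of the integral operator on $L^2(\nu)$. Put $S_q(k,\nu)=\sum_j\lambda_j(k,\nu)^q$. The integral operator is linear in $k$. For any feature map $\Phi$ of $k$, it has the same nonzero eigenvalues as $\int\Phi\otimes\Phi\,d\nu$, which is linear in $\nu$. This gives the following properties.

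- **(P1)** $\lambda_j(k,\nu)$ is nondecreasing in $k$ and in $\nu$.
- **(P2)** $\lambda_j((f\otimes f)k,\nu)=\lambda_j(k,f^2\nu)$, where $(f\otimes f)(u,u')=f(u)f(u')$.
- **(P3)** For $0<q\le1$, $S_q$ is countably subadditive and homogeneous of degree $q$ in each argument.

Property (P3) uses McCarthy's inequality $\operatorname{Tr}(B_1+B_2)^q\le\operatorname{Tr}B_1^q+\operatorname{Tr}B_2^q$ for positive operators [19].

We write $L$ for the operator of $(k,\rho)$ and $\lambda_n$ for its eigenvalues. We say that $L$ has **spectral exponent** $p$ if $\lambda_n=n^{-p+o(1)}$. Since $L$ is trace class, $p\ge1$.

## 3 Spectral Decay of Limiting Kernels

The threshold is
$$\alpha_*:=2\beta+2\vartheta-1.$$

### 3.1 Upper Bounds on the Eigenvalues

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Then $\lambda_n\gtrsim\mu_n$, and the equivalence (1.1) holds for every $q\in(0,1)$ with $q\alpha_*\le1$. In particular, if $\mu_i\asymp i^{-\alpha}$ with $\alpha>\max\{1,\alpha_*\}$, then $L$ has spectral exponent $\alpha$.*

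Taking $\beta=0$ and $\vartheta=1$ gives the following extension of [2, Proposition D.1]. For $q\ge1$ both traces are always finite.

**Corollary 3.2.** *For the Gaussian kernel and any log-concave probability measure on $\mathcal U$, the equivalence (1.1) holds for all $q>0$.*

### 3.2 Lower Bounds

**Theorem 3.3.** *Let Assumption 1 hold, let $\vartheta\ge1/2$, and suppose that $1<\alpha<\alpha_*$. Let $X$ be any series (2.1), let $E$ be an independent standard exponential variable, and set*
$$u=\tau X,\qquad\tau=(1+E)^{\vartheta-1/2}.$$
*Then $u$ has moment order $\vartheta$ and $\mu_i\asymp i^{-\alpha}$, but $L$ has spectral exponent $1$.*

Fix $k$, $\vartheta$ and $q\in(0,1)$. The two theorems show that **(1.1) holds for all measures of moment order $\vartheta$ if and only if $q\alpha_*\le1$.** Indeed, if $q\alpha_*>1$, apply Theorem 3.3 with $\alpha\in(1/q,\alpha_*)$. For the Gaussian kernel, $\vartheta=1$ is thus the largest moment order at which (1.1) holds for all $q$. When $\vartheta=1/2$, the input in Theorem 3.3 is $X$ itself.

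Boundedness of the inputs cannot replace Assumption 2.

**Proposition 3.4.** *There is a measure on the unit sphere of $\mathcal U$ such that $\sum_{i>d}\mu_i=O(d^{-s})$ for every $s>0$, while $L$ has spectral exponent $1$ for every kernel satisfying Assumption 1.*

**Discussion of the threshold.** Informally, the kernel gives weight $e^{-t}$ to frequencies of order $t^\beta$. With probability $e^{-t}$, all coordinates of the input may be dilated by $t^{\vartheta-1/2}$. Together these effects resolve about $t^{\alpha_*/\alpha}$ coordinates. A trace of size $e^{-O(t)}$ is then spread over roughly $\exp(t^{\alpha_*/\alpha})$ eigenvalues, and the outcome depends on whether $\alpha_*/\alpha$ exceeds one.

The norm of the input may be as large as $t^\vartheta$ with probability $e^{-t}$. Using only that bound would give the threshold $2\beta+2\vartheta$, and would prove Corollary 3.2 only for $q\le1/2$ within $(0,1)$. Lemma 6.4 recovers the missing factor $\sqrt t$ by using many centers.

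## 4 Sigmoidal Networks at the Threshold

Let $\Gamma_x$ be the integral operator of $e^{-x(\xi-\xi')^2/2}$ under the law of $\xi$. For $1/2<q\le1$, define
$$z_q(x)=\operatorname{Tr}(\Gamma_x^q),\qquad F(q)=\int_0^\infty\log z_q(y^{-2})\,dy.$$

**Theorem 4.1.** *Let $k$ be an NTK whose frequency measure has a bounded density with $\log m'(\omega)\sim-b\omega$ as $\omega\to\infty$, where $b>0$. Let $u=X$ be a series (2.1).*

1. *If $\alpha<2$, the spectral exponent is $1$.*
2. *If $\alpha>2$, the spectral exponent is $\alpha$.*
3. *If $\alpha=2$ and $ia_i\to a$, the spectral exponent is $1/q_*$, where $q_*$ is the unique solution in $(1/2,1)$ of*
$$aF(q)=2bq. \tag{4.1}$$

*The map $a\mapsto q_*$ is an increasing bijection from $(0,\infty)$ onto $(1/2,1)$. If $\xi$ is Gaussian, then $F(q)=-\pi\cot\big(\pi/(2q)\big)$.*

The values of $b$ for tanh, the logistic function and the arctangent are $\pi/2$, $\pi$ and $1$.

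For example, take $\sigma=\tanh$ and let $u$ be $\varsigma$ times a standard Brownian motion in $L^2[0,1]$. Then $a=\varsigma/\pi$, and the spectral exponent is the solution of
$$\pi\tan(\pi p/2)=-\varsigma p,\qquad 1<p<2.$$
It is approximately $1.69$ for $\varsigma=1$ and equals $3/2$ for $\varsigma=2\pi/3$. Bounded inputs show the same dependence on amplitude. For Rademacher coordinates, (4.1) applies with $z_q(x)=2^{-q}\big[(1+e^{-2x})^q+(1-e^{-2x})^q\big]$.

## 5 Consequences for the Prediction Error

Let $\mathcal V\neq\{0\}$ be a separable Hilbert space. Consider $v=\mathcal G^\dagger(u)+\epsilon$, with $u\sim\rho$, $\mathbb E[\epsilon\mid u]=0$ and $\mathbb E[\|\epsilon\|^2\mid u]\le1$. The source class of [2] is
$$\mathcal O_r=\big\{(L^r\otimes I_{\mathcal V})\mathcal G:\ \|\mathcal G\|_{L^2(\rho;\mathcal V)}\le1\big\}.$$
Let $\mathfrak M_T$ be the minimax expected squared $L^2(\rho;\mathcal V)$ error over this class and these noise distributions. The estimator may know $\rho$ and observe $T$ independent samples without any encoding.

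**Corollary 5.1.** *If $L$ has spectral exponent $p$, then for every $r>0$,*
$$\mathfrak M_T\ge T^{-\frac{2rp}{2rp+1}-o(1)}.$$
*If $r\ge1/2$ and $\|u\|$ has all moments, this exponent is attained. If $r\ge1/2$ and $k$ is bounded on the support of $\rho$, the lower bound also holds with $\|v\|\le1$.*

Take $\theta'=2r/(2r+1)$ and $\lambda=1/T$ in [2, Theorem 4.2], or in its NTK counterpart. Once the resolution and width are large enough, the bound is $O(T^{-2r/(2r+1)}\log T)$. This is the exponent in Corollary 5.1 for $p=1$.

By Proposition 3.4, **no rate of algebraic decay of the encoding error guarantees a better sample exponent than the one in [2]**, even for bounded inputs. For tanh networks, that exponent is already optimal for independent bounded coordinates with $\alpha<2$. Under the power-law hypothesis of Theorem 3.1, on the other hand, the minimax exponent for $r\ge1/2$ improves to exactly $2r\alpha/(2r\alpha+1)$.

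**Remark 1** (Scope). The NTK training theorems of [2] require bounded inputs. They cover Proposition 3.4, and Theorem 4.1 with bounded $\xi$. Our spectral results need no boundedness. We attain the faster rates with a projection estimator and do not claim them for the last SGD iterate. The exponent at $\alpha=\alpha_*$ is determined only in the setting of Theorem 4.1.

## 6 Proofs for Section 3

### 6.1 Comparison with Gaussian Kernels

For $n\ge0$, put $f_n(u)=\int\omega^ne^{-\omega^2\|u\|^2/2}\,dm(\omega)$. This is a positive decreasing function of $\|u\|$.

**Lemma 6.1.** *There are constants $A,c>0$ such that*
$$k\preceq A+A(1+Q)\,g[m], \tag{6.1}$$
*and, for each $n\ge0$, there is a nonnegative $n'\in\{n-1,n\}$ with*
$$k\succeq c\,(f_{n'}\otimes f_{n'})\,Q^n/n!. \tag{6.2}$$
*For the NTKs in Theorem 4.1, (6.1) also holds with $m$ replaced by $m_2(d\omega)=(1+\omega^2)m'(\omega)^2\,d\omega$.*

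*Proof.* For a radial kernel, (6.1) is immediate. Expand
$$g_\omega=\sum_{n\ge0}g_{\omega,n},\qquad g_{\omega,n}(u,u')=\omega^{2n}e^{-\omega^2(\|u\|^2+\|u'\|^2)/2}\,\frac{Q(u,u')^n}{n!}.$$
Jensen's inequality, applied to quadratic forms, gives $\int g_{\omega,n}\,dm\succeq(f_n\otimes f_n)Q^n/n!$. This is (6.2).

For an NTK, let $\dot k(u,u')=\mathbb E[\sigma'(W_u)\sigma'(W_{u'})]$. Since $\sigma-\sigma(0)$ is odd, $\mathbb E\sigma(W_u)=\sigma(0)$. The Gaussian Poincaré inequality gives, for points $x_i\in\mathcal U$,
$$\operatorname{Var}\Big(\sum_ic_i\sigma(W_{x_i})\Big)\le\mathbb E\Big\|\sum_ic_i\sigma'(W_{x_i})x_i\Big\|^2.$$
Hence
$$(Q+\gamma^2)\dot k\preceq k\preceq\sigma(0)^2+(2Q+\gamma^2)\dot k.$$
Next,
$$\Big|\sum_ic_i\sigma'(W_{x_i})\Big|\le\int\Big|\sum_ic_ie^{\mathrm i\omega W_{x_i}}\Big|\,dm(\omega).$$
Squaring, applying Cauchy–Schwarz and taking expectations gives $\dot k\preceq g[m]$. With the weight $1+\omega^2$ in Cauchy–Schwarz, we get $\dot k\preceq\frac\pi2g[m_2]$ instead. This proves both upper bounds.

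Finally,
$$\mathbb E[\cos(\omega W_u)\cos(\omega'W_{u'})]=e^{-(\omega^2\|u\|^2+\omega'^2\|u'\|^2)/2}\cosh(\omega\omega'\langle u,u'\rangle).$$
Thus $\dot k=\sum_{n\text{ even}}(f_n\otimes f_n)Q^n/n!$. The term $\gamma^2\dot k$ gives (6.2) for even $n$, and $Q\dot k$ gives it for odd $n$. ∎

### 6.2 Estimation of the Local Traces

Fix $q\in(0,1)$. The first lemma reduces a mixture of frequencies to single frequencies, at a polynomial cost.

**Lemma 6.2.** *Let $R,\Omega\ge1$. Let $\nu$ be a finite measure on $\{\|u\|\le R\}$ and $\tilde m$ a finite measure on $[0,\Omega]$. Then*
$$S_q\big((1+Q)g[\tilde m],\nu\big)\le A_q\,\Omega^2R^4\,|\tilde m|^q\sup_{\omega\le\Omega+1}S_q(g_\omega,\nu).$$

*Proof.* Divide $[0,\Omega]$ into the sets $\{l\le\omega^2R^2<l+1\}$. There are at most $2\Omega^2R^2$ of them. Put $\omega_l=\sqrt{l+2}/R\le\Omega+1$. For $\omega$ in the $l$th set, comparison of Taylor coefficients gives
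$$(1+Q)e^{\omega^2Q}\preceq R^2e^{Q/R^2}e^{\omega^2Q}\preceq R^2e^{\omega_l^2Q}.$$
Let $y(u)=\|u\|^2/R^2$. Then $e^{-\omega^2\|u\|^2/2}=e^{-\omega_l^2\|u\|^2/2}e^{\theta y(u)}$ with $\theta=(\omega_l^2-\omega^2)R^2/2\in[0,1]$. Cauchy–Schwarz applied to the exponential series gives $e^{\theta y}\otimes e^{\theta y}\preceq e\sum_n(y^n\otimes y^n)/n!$. Therefore
$$(1+Q)g_\omega\preceq eR^2\sum_{n\ge0}\frac{y^n\otimes y^n}{n!}\,g_{\omega_l}.$$
Integrate against $\tilde m$ and apply (P1)–(P3), using $y\le1$ on the support of $\nu$ and $\sum_n(n!)^{-q}<\infty$. ∎

Now suppose that $\sum_i\mu_i^q<\infty$. On the closed span of the $\varphi_i$, which carries $\rho$, define
$$\|u\|_*^2=\sum_i\mu_i^{q-1}u_i^2.$$
Then $\|u\|\lesssim\|u\|_*$ and $\mathbb E\|u\|_*^2=\operatorname{Tr}(C^q)$.

**Lemma 6.3.** *For every $\varepsilon>0$ there is $A_\varepsilon$ with the following property. If $\nu$ is carried by $\{\|u-u^0\|_*\le R\}$ for some $u^0$, then for every $\omega>0$,*
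$$S_q(g_\omega,\nu)\le A_\varepsilon|\nu|^q\exp\{\varepsilon(\omega R)^{2q}\}.$$

*Proof.* After translation and dilation, we may assume $u^0=0$ and $\omega=1$. We have $g_1=\sum_{\mathbf n}\phi_{\mathbf n}\otimes\phi_{\mathbf n}$, where $\mathbf n$ ranges over finitely supported multi-indices and $\phi_{\mathbf n}(u)=e^{-\|u\|^2/2}u^{\mathbf n}/\sqrt{\mathbf n!}$. Put $b_{\mathbf n}=\int\phi_{\mathbf n}^2\,d\nu$. By (P3), $S_q(g_1,\nu)\le\sum b_{\mathbf n}^q$.

For $\delta>0$, take the weights $w_i=1+(\delta/\mu_i)^{1-q}$. Then
$$\sum_{\mathbf n}b_{\mathbf n}w^{\mathbf n}=\int e^{\delta^{1-q}\|u\|_*^2}\,d\nu\le|\nu|e^{\delta^{1-q}R^2}.$$
By Hölder's inequality,
$$S_q(g_1,\nu)\le\Big(\sum_{\mathbf n}b_{\mathbf n}w^{\mathbf n}\Big)^q\Big(\sum_{\mathbf n}w^{-\mathbf nq/(1-q)}\Big)^{1-q}\le|\nu|^q\exp\Big\{\delta^{1-q}R^2+\sum_i\psi(\mu_i/\delta)\Big\},$$
where $\psi(x)=-\log\big(1-(1+x^{q-1})^{-q/(1-q)}\big)$.

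The ratio $\psi(x)/x^q$ is bounded on $(0,\infty)$ and tends to zero at infinity. Dominated convergence gives $\sum_i\psi(\mu_i/\delta)=o(\delta^{-q})$ as $\delta\to0$. Choose $\delta=(\varepsilon/2)^{1/(1-q)}R^{-2}$. The exponent is then at most $\varepsilon R^{2q}$ for all $R$ above some $R_\varepsilon$. Smaller radii are covered by the bound at $R_\varepsilon$. ∎

### 6.3 Covering the Input Distribution

**Lemma 6.4.** *Let $V$ be a random vector in $\ell^2$ with $M^2=\mathbb E\|V\|^2<\infty$. Suppose that it satisfies Assumption 2 for finitely supported $h$. For every $\varepsilon\in(0,1]$ there is $A$ such that, for every $t\ge1$, some set $\mathcal N$ of at most $6e^{\varepsilon t}$ points satisfies*
$$\mathbb P\big(\operatorname{dist}(V,\mathcal N)>At^{\vartheta-1/2}\big)\le6e^{-t}.$$

*Proof.* Draw $n=\lceil e^{2t}\rceil$ independent copies $V_1,\dots,V_n$. Let $\mathsf w=\mathbb E_W\max_i|W_{V_i}|$, where $W$ is an independent Gaussian process on $\ell^2$ whose covariance is the inner product.

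First replace $W_x$ by $\langle x,\zeta\rangle$, with $\zeta$ standard Gaussian in the first $d$ coordinates. Minkowski's inequality and Assumption 2 bound the $L^{2t}$ norm of the resulting width by
$$n^{1/(2t)}\,\mathbb E_\zeta\|\langle V,\zeta\rangle\|_{L^{2t}}\le4K(2t)^\vartheta M.$$
By Fatou's lemma, the same bound holds for $\mathsf w$. Hence $\mathbb P(\mathsf w>\mathsf w_0)\le e^{-2t}$ for $\mathsf w_0=4eK(2t)^\vartheta M$.

Sudakov's inequality [14, Theorem 3.18] says that an $R$-separated subset of the sample with $J$ elements satisfies $R\sqrt{\log J}\le A_0\mathsf w$, with $A_0$ universal. Set $R=A_0\mathsf w_0/\sqrt{\varepsilon t}$, which is a constant times $t^{\vartheta-1/2}$. On $\{\mathsf w\le\mathsf w_0\}$, every such subset has at most $e^{\varepsilon t}$ elements.

Start with $\mathcal N_0=\emptyset$. Obtain $\mathcal N_i$ by adding $V_i$ to $\mathcal N_{i-1}$ exactly when $\operatorname{dist}(V_i,\mathcal N_{i-1})>R$. These sets are $R$-separated, so
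$$\mathbb E|\mathcal N_n|\le e^{\varepsilon t}+ne^{-2t}\le3e^{\varepsilon t}.$$
Let $D_i$ be the conditional probability, given $\mathcal N_i$, that a fresh copy of $V$ is farther than $R$ from $\mathcal N_i$. The sequence $D_i$ is nonincreasing, and therefore
$$\mathbb E|\mathcal N_n|=\sum_{i=0}^{n-1}\mathbb ED_i\ge n\,\mathbb ED_n.$$
Some realization thus has $|\mathcal N_n|+nD_n\le6e^{\varepsilon t}$. Its set $\mathcal N_n$ has both required properties. ∎

### 6.4 Proof of Theorem 3.1

By (6.2) with $n=1$ and (P2), for any $R$ we have
$$\lambda_j\ge c_R\,\lambda_j\big(\mathbb E[\mathbf 1_{\{\|u\|\le R\}}u\otimes u]\big).$$
Cauchy–Schwarz and Assumption 2 give
$$\mathbb E\big[\langle u,h\rangle^2\mathbf 1_{\{\|u\|>R\}}\big]\le K^24^{2\vartheta}\rho(\|u\|>R)^{1/2}\langle Ch,h\rangle.$$
For large $R$, the truncated operator therefore dominates $C/2$. This proves $\lambda_j\gtrsim\mu_j$ and the forward implication in (1.1).

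Conversely, suppose that $\operatorname{Tr}(C^q)<\infty$ and $q\alpha_*\le1$. Apply Lemma 6.4 to $V=(\mu_i^{(q-1)/2}u_i)_i$ with $\varepsilon=q/2$. Minkowski's inequality also shows that the $L^{2t}$ norm of $\|u\|$ is at most $K(2t)^\vartheta(\operatorname{Tr}C)^{1/2}$. Hence there are a constant $A_1\ge1$ and sets $\mathcal N_t$, $t=1,2,\dots$, with $|\mathcal N_t|\le6e^{qt/2}$, such that
$$B_t=\big\{u:\ \operatorname{dist}_*(u,\mathcal N_t)\le A_1t^{\vartheta-1/2},\ \|u\|\le A_1t^\vartheta\big\}$$
has measure at least $1-7e^{-t}$.

Put $B_0=\emptyset$. The sets $B_t\setminus B_{t-1}$ cover almost every input. Each splits into at most $6e^{qt/2}$ cells. Every cell has measure at most $7e^{1-t}$ and lies in a $\|\cdot\|_*$-ball of radius $A_1t^{\vartheta-1/2}$.

By Assumption 1, we can write $m=\sum_{s\ge1}m^{(s)}$, where $m^{(s)}$ has mass at most $e^{1-s}$ and is carried by $[0,A_2s^\beta]$. Apply Lemmas 6.2 and 6.3 to each cell and each $m^{(s)}$. By (P3), for every $\varepsilon>0$,
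$$S_q\big((1+Q)g[m],\rho\big)\le A_\varepsilon\sum_{s,t\ge1}s^{2\beta}t^{4\vartheta}\,e^{qt/2}\,e^{-q(s+t)}\exp\big\{\varepsilon A_3(s^\beta t^{\vartheta-1/2})^{2q}\big\}.$$
The constant $A_3$ does not depend on $\varepsilon$. Since
$$(s^\beta t^{\vartheta-1/2})^{2q}\le(s+t)^{q\alpha_*}\le s+t,$$
the series converges for $\varepsilon=q/(4A_3)$. Now (6.1) gives $\operatorname{Tr}(L^q)<\infty$.

For the last assertion, (1.1) gives $\lambda_n\lesssim n^{-1/q}$ for all $q$ slightly larger than $1/\alpha$, while $\lambda_n\gtrsim n^{-\alpha}$. ∎

### 6.5 Estimation of the Eigenvalues from Below

In this subsection $u=\tau X$, where $X$ is a series (2.1) with law $\rho_X$, and $\tau\ge1$ is independent of $X$ with $\mathbb E\tau^2<\infty$. Let $G_\Omega$ be the integral operator of $(g_\Omega,\rho_X)$. With $\omega\sim m$ independent of $\tau$, define
$$Z_q(\Omega)=\operatorname{Tr}(G_\Omega^q),\qquad w(\Omega)=\mathbb P\big(\Omega^2\le\omega^2\tau^2\le\Omega^2+\Omega^{-4}\big)^2.$$

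**Lemma 6.5.** *For $\Omega\ge1$, $N=\lceil8\Omega^6\rceil$ and all $j\ge1$,*
$$\lambda_j\ge c\,\Omega^{-8}w(\Omega)\big[\lambda_{Nj}(G_\Omega)-Ae^{-c\Omega^4}\big].$$

*Proof.* Use (6.2) and the feature map $u^{\otimes n}=\tau^nX^{\otimes n}$. Integrating out $\tau$ gives
$$\lambda_j\ge c\,\lambda_j(Q^n/n!,\,h_n\rho_X),\qquad h_n(x)=\mathbb E\big[\tau^{2n}f_{n'}(\tau x)^2\big].$$
For $\|x\|\le\Omega^2$, Jensen's inequality and $\tau\ge1$ yield
$$h_n(x)\ge\Big(\mathbb E\big[(\omega\tau)^{n'}e^{-\omega^2\tau^2\|x\|^2/2}\big]\Big)^2\ge e^{-1}w(\Omega)\,\Omega^{2n-2}e^{-\Omega^2\|x\|^2}.$$
Let $\nu$ be the restriction of $\rho_X$ to this ball. By (P1) and (P2), for every $n$,
$$\lambda_j\ge c\,\Omega^{-2}w(\Omega)\,\lambda_j(g_{\Omega,n},\nu).$$
Weyl's inequality gives
$$\lambda_{Nj}\Big(\sum_{n<N}g_{\Omega,n},\nu\Big)\le\sum_{n<N}\lambda_j(g_{\Omega,n},\nu).$$

It remains to bound the omitted parts. On the ball, the diagonal of $\sum_{n\ge N}g_{\Omega,n}$ is a Poisson tail with mean at most $N/8$. Its trace is therefore at most $(e/8)^N\le e^{-N}$. The measure $\rho_X-\nu$ contributes trace $\mathbb P(\|X\|>\Omega^2)\le Ae^{-c\Omega^4}$, because $\sum a_i^2\xi_i^2$ has an exponential moment by Jensen's inequality. Each omitted part changes an eigenvalue by at most its trace. ∎

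We next record two estimates for the operators $\Gamma_x$ of Section 4, which have trace one. Testing against the constant function and computing the Hilbert–Schmidt norm give
$$e^{-x}\le\lambda_1(\Gamma_x)\le\big(\mathbb Ee^{-x(\xi-\xi')^2}\big)^{1/2}, \tag{6.3}$$
where $\xi'$ is an independent copy of $\xi$. By (P3), $z_q(x)\le\sum_{n\ge0}p_n^q$, where $p_n=\mathbb E[e^{-x\xi^2}(x\xi^2)^n/n!]$. Since $\sum np_n=x$, Hölder's inequality gives
$$1\le z_q(x)\le1+x^q\Big(\sum_{n\ge1}n^{-q/(1-q)}\Big)^{1-q}=1+A_qx^q,\qquad\tfrac12<q<1. \tag{6.4}$$

**Lemma 6.6.** *Let $\max\{1/2,1/\alpha\}<q\le1$. There is a continuous function $H=H(\Omega)$ such that, for large $\Omega$, we have $\Omega^{2/\alpha}\lesssim H\lesssim\Omega^2$, and at least $\frac12Z_q(\Omega)e^{q(H-H^{3/4})}$ eigenvalues of $G_\Omega$ are no smaller than $e^{-H-H^{3/4}}$.*

*Proof.* Put $x_i=\Omega^2a_i^2$. The nonzero eigenvalues of $G_\Omega$ are the nonzero products $\prod_i\lambda_{j_i}(\Gamma_{x_i})$ in which all but finitely many $j_i$ equal one. Indeed, the kernels using finitely many coordinates converge in Hilbert–Schmidt norm. Their spectra converge in $\ell^1$ to this family, because $\sum_i(1-\lambda_1(\Gamma_{x_i}))<\infty$ by (6.3). In particular, $Z_q(\Omega)=\prod_iz_q(x_i)$.

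Choose an eigenvalue $\Lambda$, counted with multiplicity, with probability $\Lambda^q/Z_q(\Omega)$. The indices $j_i$ are then independent. So $Y=-\log\Lambda$ is the sum of the independent nonnegative variables $Y_i=-\log\lambda_{j_i}(\Gamma_{x_i})$. Set $H=\mathbb EY$. By (6.3), $Y_i\ge c$ whenever $x_i\ge1$. Thus $H\gtrsim\Omega^{2/\alpha}$.

Fix $q'$ with $\max\{1/2,1/\alpha\}<q'<q$. For $0<y\le1$,
$$y^q\log(1/y)\lesssim y^{q'}-y,\qquad y^q\log^2y\lesssim y^{(q-q')/2}(y^{q'}-y).$$
Together with (6.4), these imply, for every $M>0$,
$$\mathbb EY_i\lesssim x_i^{q'},\qquad\mathbb EY_i^2\le M\,\mathbb EY_i+Ae^{-M(q-q')/2}x_i^{q'}.$$
Since $\sum_ix_i^{q'}\lesssim\Omega^2$, we get $H\lesssim\Omega^2$. Taking $M=4\log\Omega/(q-q')$ gives $\operatorname{Var}Y\lesssim1+H\log\Omega$.

By Chebyshev's inequality, $|Y-H|\le H^{3/4}$ with probability at least $1/2$ for large $\Omega$. Each eigenvalue in this range has probability at most $e^{-q(H-H^{3/4})}/Z_q(\Omega)$. This proves the count.

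Finally, each $\lambda_j(G_\Omega)$ is continuous in $\Omega$. Local boundedness of $Z_{q'}$ gives $\lambda_j(G_\Omega)\lesssim j^{-1/q'}$ locally uniformly. The series defining $Z_q$ and $H$ therefore converge locally uniformly, and both are continuous. The same argument shows that $z_q$ is continuous. ∎

**Proposition 6.7.** *Let $\max\{1/2,1/\alpha\}<q\le1$. Suppose that a continuous function $\ell\ge0$ satisfies, as $\Omega\to\infty$,*
$$w(\Omega)\ge e^{-\ell(\Omega)},\qquad\log Z_q(\Omega)\ge q\,\ell(\Omega)-o(\Omega^{2/\alpha}).$$
*Then $\lambda_n\ge n^{-1/q-o(1)}$.*

*Proof.* Put $h=H+\ell$. Since $H\lesssim\Omega^2$, the term $Ae^{-c\Omega^4}$ in Lemma 6.5 is negligible compared with $e^{-H-H^{3/4}}$. Also, $\log\Omega=o(H)$. Lemmas 6.5 and 6.6 thus show that $L$ has at least $e^{(q-o(1))h}$ eigenvalues no smaller than $e^{-(1+o(1))h}$.

The function $h$ is continuous and tends to infinity. Given $\varepsilon\in(0,q)$ and any large $n$, choose $\Omega$ with $(q-\varepsilon)h(\Omega)=\log n$. Then $\lambda_n\ge n^{-(1+o(1))/(q-\varepsilon)}$. Let $\varepsilon\to0$. ∎

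### 6.6 Proofs of the Results in Subsection 3.2

*Proof of Theorem 3.3.* We have $\|\tau\|_{L^t}\lesssim t^{\vartheta-1/2}$, and $X$ has moment order $1/2$. By independence, $u$ has moment order $\vartheta$. Its covariance eigenvalues are $a_i^2\,\mathbb E\tau^2$.

Set $t=\Omega^{2/\alpha_*}$, so that $\Omega=t^\beta t^{\vartheta-1/2}$. We claim that $w(\Omega)\ge e^{-At}$ for large $\Omega$. The event defining $w$ requires $\omega\tau$ to lie in an interval starting at $\Omega$, of length comparable to $\Omega^{-5}$.

If $\vartheta=1/2$, then $\tau=1$ and $\beta>0$, and the claim follows from Assumption 1. If $\vartheta>1/2$, then $\omega\asymp t^\beta$ with probability at least $e^{-At}$. Given such an $\omega$, the event requires $1+E$ to lie in an interval located at a distance comparable to $t$ from the origin, of length at least $ct\Omega^{-6}$. This also has probability at least $e^{-At}$, which proves the claim.

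Apply Proposition 6.7 with $q=1$ and $\ell=A\Omega^{2/\alpha_*}$. Here $Z_1=1$, and $\ell=o(\Omega^{2/\alpha})$ because $\alpha<\alpha_*$. We obtain $\lambda_n\ge n^{-1-o(1)}$. The matching upper bound is $\lambda_n\le\operatorname{Tr}(L)/n$. ∎

*Proof of Proposition 3.4.* Choose an integer $D\ge2$ with probability $p_D$ proportional to $e^{-(\log D)^2}$. Set $u=D^{-1/2}\sum_{i\le D}\xi_i\varphi_i$, with orthonormal $\varphi_i$ and independent Rademacher signs. Then $\|u\|=1$, and $\sum_{i>d}\mu_i\le\sum_{D>d}p_D$ decays faster than every power.

On the unit sphere, (6.2) gives $k\succeq c^{n+1}Q^n/n!$ for all $n$. On the $D$th cube,
$$Q^n/n!\succeq D^{-n}\sum_{S\subset\{1,\dots,D\},\,|S|=n}\chi_S\otimes\chi_S,\qquad\chi_S=\prod_{i\in S}\xi_i.$$
The $\chi_S$ are orthonormal, so (P1) gives $\lambda_{\binom Dn}\ge p_Dc^{n+1}D^{-n}$.

Take $n=\lceil(\log D)^2\rceil$. Both $\log\binom Dn$ and $-\log(p_Dc^{n+1}D^{-n})$ are asymptotic to $(\log D)^3$. Consecutive values of $(\log D)^3$ have ratio tending to one. By monotonicity, $\lambda_j\ge j^{-1-o(1)}$ along the whole sequence. ∎

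## 7 Proof of Theorem 4.1

Here $\beta=1$ and $\vartheta=1/2$, so $\alpha_*=2$. Parts 1 and 2 follow from Theorems 3.3 and 3.1. Assume from now on that $ia_i\to a$.

**The function $F$.** By (6.4) and dominated convergence, $F$ is finite, continuous and nonincreasing on $(1/2,1]$, with $F(1)=0$. By (6.3), $1-\lambda_1(\Gamma_x)\sim x$ as $x\to0$. Moreover,
$$z_q(x)\ge\lambda_1(\Gamma_x)+(1-\lambda_1(\Gamma_x))^q.$$
Hence $F(q)>0$ for $q<1$. Also, $z_q(x)\ge1+cx^q$ for small $x$, uniformly in $q\in(1/2,3/4]$. It follows that $F(q)\to\infty$ as $q\downarrow1/2$. Thus $q\mapsto2bq/F(q)$ is an increasing bijection from $(1/2,1)$ onto $(0,\infty)$, which proves the assertions about $q_*$.

For $q\in(1/2,1)$, as $\Omega\to\infty$,
$$\frac{\log Z_q(\Omega)}\Omega=\int_0^\infty\log z_q\big(\Omega^2a_{\lceil\Omega y\rceil}^2\big)\,dy\longrightarrow\int_0^\infty\log z_q(a^2y^{-2})\,dy=aF(q). \tag{7.1}$$
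The limit is justified by (6.4), which bounds the integrand by the integrable function $\log(1+Ay^{-2q})$.

**Lower bound.** Let $1/2<q<q_*$. Choose $\varepsilon>0$ with $aF(q)>(2b+\varepsilon)q$. Since $\tau=1$, we have $w(\Omega)=e^{-(2b+o(1))\Omega}$. By (7.1), Proposition 6.7 applies with $\ell(\Omega)=(2b+\varepsilon)\Omega$. Letting $q\uparrow q_*$ gives $\lambda_n\ge n^{-1/q_*-o(1)}$.

**Upper bound.** Let $q_*<q<1$. By Lemma 6.1, it is enough to prove $S_q((1+Q)g[m_2],\rho)<\infty$. The restriction of $m_2$ to $(j-1,j]$ has mass $M_j=e^{-(2b+o(1))j}$.

Fix an integer $D$ with $q(1+1/D)<1$. For each $j$, split $\rho$ over the ball $\{\|u\|_*\le j^D\}$ and the shells $\{l-1<\|u\|_*\le l\}$ with $l>j^D$. By Lemma 6.2, (P1) and (7.1), the ball contributes at most
$$Aj^AM_j^q\sup_{\omega\le j+1}Z_q(\omega)\le\exp\big\{-\big(2bq-aF(q)-o(1)\big)j\big\}.$$
This is summable in $j$, since $q>q_*$.

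The variable $\|u\|_*^2=\sum_ia_i^{2q}\xi_i^2$ has an exponential moment, so the $l$th shell has measure at most $Ae^{-cl^2}$. By Lemmas 6.2 and 6.3 and the inequality $j\le l^{1/D}$, it contributes at most
$$AM_j^q\,l^A\exp\big\{-cl^2+Al^{2q(1+1/D)}\big\}.$$
This is summable over $j$ and $l$. By (P3), $\operatorname{Tr}(L^q)<\infty$. Letting $q\downarrow q_*$ gives $\lambda_n\le n^{-1/q_*+o(1)}$.

**Gaussian coordinates.** For Gaussian $\xi$, the eigenvalues of $\Gamma_x$ form a geometric sequence $(1-e^{-s})e^{-ns}$, $n\ge0$ [8, Section 4.3.1]. The identity $\operatorname{Tr}(\Gamma_x^2)=(1+4x)^{-1/2}$ gives $x^{-1/2}=2\sinh(s/2)$. Thus
$$\log z_q(x)=q\log(1-e^{-s})-\log(1-e^{-qs}).$$
Substitute $y=2\sinh(s/2)$ in the definition of $F$ and integrate by parts. The boundary terms vanish by (6.4), and
$$F(q)=q\int_0^\infty2\sinh\frac s2\,\Big[\frac1{e^{qs}-1}-\frac1{e^s-1}\Big]ds=q\sum_{n\ge1}\Big[\frac1{q^2n^2-\frac14}-\frac1{n^2-\frac14}\Big].$$
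The partial fraction expansion of the cotangent gives
$$\sum_{n\ge1}\frac1{q^2n^2-\frac14}=2-\frac\pi q\cot\frac\pi{2q}.$$
Therefore $F(q)=-\pi\cot(\pi/(2q))$. ∎

## Appendix

### A Proof of Corollary 5.1

The passage from eigenvalues to minimax rates is classical; see [3]. We give the argument for the present model. Let $e_j$ be orthonormal eigenfunctions of $L$. Let $n$ be the largest integer with $n/T\le\lambda_n^{2r}$. Then $n=T^{1/(2rp+1)+o(1)}$.

Fix a unit vector $\psi\in\mathcal V$. For $\theta\in\{\pm1\}^n$, put $f_\theta=T^{-1/2}\sum_{j\le n}\theta_je_j$. Each $f_\theta\psi$ belongs to $\mathcal O_r$. With standard Gaussian noise in the direction $\psi$, changing one sign changes the law of the sample by Kullback–Leibler divergence $2$. Assouad's lemma [20, Theorem 2.12] says that, when these divergences are bounded, every estimator of $\theta$ has worst-case expected Hamming error at least $cn$. Hence $\mathfrak M_T\gtrsim n/T$.

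Now let $r\ge1/2$. The reproducing property and (6.1) give, for every target in $\mathcal O_r$ and almost every $u$,
$$\|\mathcal G^\dagger(u)\|^2\lesssim k(u,u)\lesssim1+\|u\|^2.$$
If $k$ is bounded on the support of $\rho$, multiply the $f_\theta$ by a fixed constant so that $|f_\theta|\le1/2$. Take $v\in\{\pm\psi\}$ with conditional mean $f_\theta(u)\psi$. The divergences remain bounded, which proves the lower bound for bounded outputs.

For the upper bound, fix $\varepsilon>0$ and set
$$\widehat{\mathcal G}=\sum_{j\le n}e_j(\cdot)\,\frac1T\sum_{t=1}^Te_j(u^{(t)})\,v^{(t)}\,\mathbf 1_{\{\|u^{(t)}\|\le T^\varepsilon\}},$$
where $(u^{(t)},v^{(t)})$ are the samples. Its variance is $O(nT^{2\varepsilon-1})$. Its squared bias is at most
$$\lambda_{n+1}^{2r}+\mathbb E\big[\|\mathcal G^\dagger(u)\|^2\mathbf 1_{\{\|u\|>T^\varepsilon\}}\big].$$
The first term is less than $(n+1)/T$. The second is $O(1/T)$ because $\|u\|$ has all moments. Since $\varepsilon$ is arbitrary, the upper and lower exponents agree. ∎
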